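\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\amp}{\mathrm{amp}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dir}{\mathit{dir}}
\newcommand{\reset}{\mathit{reset}}

\title{Approximate Nash Equilibrium Can Require\\ Almost Everyone to Be Aware of Almost Everyone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a large game where players interact only with their neighbors, a player may be unaware of most of the others. We ask how much unawareness is compatible with approximate Nash equilibrium of the true game, assuming that a player's awareness and behavior depend on the game only through the part she is aware of. In the worst case, almost none is. For every $\eta>0$ there is an $\epsilon>0$ and, for all large $n$, a distribution on $n$-player games, with two moves and at most three neighbors per player, for which the following holds. If average regret is always at most $\epsilon$, then in expectation at least a $1-\eta$ fraction of the players are each aware of more than $(1-\eta)n$ players. The players may know the distribution, share randomness, choose adaptively whom to learn about, and have unlimited computing power. They do not know the network in advance. It follows that even estimating the average move in an approximate equilibrium takes linearly many queries.
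\end{abstract}

\noindent{\bf Keywords:} Awareness, Foundations of Game Theory, Network Games, Query Complexity.

\section{Introduction}

Nash equilibrium is usually applied on the assumption that the players know the game. Halpern and R\^ego \cite{HR} showed how to do without this assumption. In their \emph{games with awareness}, each player has a subjective game containing only what she is aware of, and in a \emph{generalized Nash equilibrium} each player optimizes in her subjective game. They observe that unawareness is all but inevitable when there are many players. Among the situations they leave for future work is a geographically dispersed game, where a player deals only with her neighbors and has at best a vague idea of who else is playing. They also ask when a truncated description of a game is good enough.

These issues lead to a basic question about the assumption being dropped. \emph{How much of a large game do the players have to be aware of for their play to be close to a Nash equilibrium of the true game?} If a small part suffices, then standard analysis remains a reasonable approximation. If not, then no account of how unaware players reason can restore it.

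Consider first a line of $n$ players. The leftmost has a dominant move, and everyone else wants to copy her left neighbor. In the exact equilibrium, everyone's move depends on the payoffs of the leftmost player. But this dependence is fragile. Suppose that nature marks each player with probability $\epsilon$, that marked players make a default move, and that everyone else looks to her left only as far as the nearest mark. Then only marked players fail to best respond, and a typical player is aware of about $1/\epsilon$ others. Grids can be cut up in the same way. On networks that cannot be cut into small pieces, one might still hope that a player could combine a detailed picture of her surroundings with a poll of the rest of society.

We show that this hope fails as badly as it could. For every $\eta>0$, we construct a random game, with two moves and at most three neighbors per player, that conceals a fair coin $b$. In every profile whose average regret is below a constant $\epsilon=\epsilon(\eta)$, all but an $\eta$ fraction of the players lean toward the move $b$. Yet someone who is aware of at most a $1-\eta$ fraction of the players has only an exponentially small advantage in guessing $b$, however she goes about choosing them. So, for example, there is a fixed accuracy that cannot be guaranteed even if every player is aware of $99\%$ of the others. The theorem places no restriction on beliefs, on iterated awareness, or on the solution concept. It is also tight, in that $\epsilon$ must tend to $0$ with $\eta$.

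This is a worst-case result. The games are specially constructed, $\epsilon$ is very small, and the network is among the things that players may be unaware of. Earlier lower bounds for equilibria in which a constant fraction of the players may err concern either games where a payoff can depend on many players \cite{Rub,BR}, or the time needed when the whole game is given \cite{BPR,OAI}. We know of no earlier information-theoretic bound of order $n$ for such equilibria on networks of bounded degree.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the results. In Section~\ref{sec:hide} we hide the coin in a network, and in Section~\ref{sec:recover} we design payoffs that make every approximate equilibrium reveal it. Section~\ref{sec:related} discusses related work and the sources of our techniques, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

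\section{Modeling local awareness}\label{sec:model}

We use graphical games \cite{KLS}. Write $[n]=\{1,\dots,n\}$. A \emph{network game} $\Gamma$ consists of
\begin{itemize}
\item an undirected graph of maximum degree at most $3$ on the set $[n]$ of players, given by an ordered list of neighbors for each player; and
\item for each player, a \emph{payoff table} with entries in $[0,1]$, indexed by her move and the moves made at the positions of her list.
\end{itemize}
The moves are $+1$ and $-1$, and are made simultaneously. We identify a mixed strategy with its mean $\sigma_i\in[-1,1]$. A player's \emph{regret} in a profile is the most she can gain by deviating. A profile is an \emph{$\epsilon$-equilibrium} if the average regret is at most $\epsilon$. This is a weak requirement: it holds if all but an $\epsilon/2$ fraction of the players have regret at most $\epsilon/2$.

For $A\subseteq[n]$, let $\Gamma|A$ consist of the table and the list of each member of $A$, with every name outside $A$ replaced by a blank. This is what a player sees if she is aware of the players in $A$. A blank is a virtual player, in the spirit of \cite{HR}: she realizes that somebody is there, but does not know who.

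\begin{definition}
An \emph{observer} assigns to each $n$-player network game $\Gamma$ a set $A(\Gamma)\subseteq[n]$ and a number $\sigma(\Gamma)\in[-1,1]$ such that, whenever $\Gamma'|A(\Gamma)=\Gamma|A(\Gamma)$,
\begin{itemize}
\item[U1.] $A(\Gamma')=A(\Gamma)$, and
\item[U2.] $\sigma(\Gamma')=\sigma(\Gamma)$.
\end{itemize}
An \emph{awareness profile} is a random tuple $(A_i,\sigma_i)_{i\in[n]}$ of observers, drawn by nature independently of the game. Its \emph{play} in $\Gamma$ is the random strategy profile $(\sigma_i(\Gamma))_{i\in[n]}$.
\end{definition}

U1 says that the extent of a player's awareness is not itself a signal about the rest of the game. U2 says that what she is unaware of does not affect what she does. Both hold for any process of discovery in which a player repeatedly looks up a player of her choice, or follows a link, and decides when to stop on the basis of what she has seen. Nature's draw may correlate the players arbitrarily. Regret is evaluated given that draw, since we are asking for a Nash equilibrium and not a correlated one.

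To connect this with \cite{HR}, suppose that a modeler associates with each underlying game a game with awareness and a generalized Nash equilibrium. After nature's awareness move in the modeler's game, player $i$ is aware of some set $A_i$, regards some subjective game as the true one, and uses a local strategy $\sigma_i$. We assume that nature's move is independent of the underlying game and that, given this move, $A_i$ and $\sigma_i$ vary with the underlying game as U1 and U2 require. Some such assumption is needed. Otherwise the modeler could solve the true game and write the solution into each player's beliefs about her virtual neighbors. Apart from this, the subjective games are arbitrary.

\section{Awareness and Nash equilibrium}\label{sec:results}

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, there is a finitely supported distribution on pairs $(\Gamma,b)$, where $\Gamma$ is an $n$-player network game and $b$ is uniform on $\{-1,+1\}$, with the following properties.
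\begin{itemize}
\item[(a)] For every pair in the support, in every $\epsilon$-equilibrium of $\Gamma$, at least $(1-\eta)n$ players make the move $b$ with probability at least $3/5$.
\item[(b)] For every observer $(A,\sigma)$,
\[
\Bigl|\,\E\bigl[\,b\,\sigma(\Gamma)\,\mathbf 1\{|A(\Gamma)|\le(1-\eta)n\}\bigr]\Bigr|\le 2^{-\epsilon n}.
\]
\end{itemize}
\end{theorem}

The observer may be designed with the distribution in mind. Our main conclusion follows.

\begin{corollary}\label{cor:aware}
For every $\eta\in(0,1)$ there is an $\epsilon>0$ such that, for all sufficiently large $n$, some distribution on $n$-player network games has the following property. If the play of an awareness profile fails to be an $\epsilon$-equilibrium with probability $p$, then the expected fraction of players $i$ with $|A_i|\le(1-\eta)n$ is at most $2p+\eta$.
\end{corollary}

An outside analyst is no better off than the players. Say that a \emph{query} names a player and returns her table and her list of neighbors.

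\begin{corollary}\label{cor:query}
There is an $\epsilon>0$ such that, for all sufficiently large $n$, some distribution on $n$-player network games has the following property. A randomized adaptive algorithm making at most $n/5$ queries has probability at most $1/2+2^{-\epsilon n}$ of producing a number within $1/10$ of $\frac1n\sum_i\sigma_i$ for some $\epsilon$-equilibrium $\sigma$.
\end{corollary}

Two elementary observations mark the limits of these results. The second is a standard consequence of no-regret learning \cite{FS,HMC}.

\begin{proposition}\label{pro:limits}
Let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] There is an awareness profile with $|A_i|\le\lceil(1-\epsilon)n\rceil$ for all $i$ whose play is an $\epsilon$-equilibrium of every network game.
\item[(b)] There is an awareness profile, with $|A_i|$ bounded in terms of $\epsilon$ alone, whose play in every network game, averaged over nature's draw, satisfies all the inequalities of correlated equilibrium to within $\epsilon$.
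\end{itemize}
\end{proposition}

Thus, at a fixed small accuracy, correlated equilibrium needs awareness of boundedly many players, while Nash equilibrium can need awareness of nearly all of them.

\section{Hiding a coin in a network}\label{sec:hide}

Fix $\eta$, and put
\[
k=\lceil 32/\eta\rceil,\qquad Q=\lceil 72/\eta\rceil,\qquad D=2^{k+1}+6.
\]
Let $T$ be a large integer. We call the elements of $[T]$ \emph{times}, although the game is static. A \emph{constant} may depend on $\eta$, but not on $T$ or on any random choice. Let $V$ be the set of $k\times T$ matrices over $\FF$, and let $N=|V|=2^{kT}$. The elements of $V$ are \emph{sites}. A site $v$ has rows $v_1,\dots,v_k$ and columns $v[1],\dots,v[T]$.

\subsection{Clues}

We first fix some permutations of $V$. The number of \emph{repetitions} in a list is its length minus the number of distinct entries.

\begin{lemma}\label{lem:perm}
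There are constants $d\ge40$, $m$, and $\gamma_0,\gamma\in(0,1/2]$ with the following property. Let $I=\{+,-,1,\dots,d\}$. For large $T$ there are permutations $\pi_{i,l}$ $(i\in I,\ l\in[D])$ and $\nu_1,\dots,\nu_m$ of $V$ such that
\begin{itemize}
\item[E1.] If $|U|\le\gamma_0N$, the list $(\pi_{i,l}(v):v\in U,\ i\in[40],\ l\in[D])$ has at most $2|U|$ repetitions. If $|U|\le\gamma N$, the same holds with $i$ ranging over $I$.
\item[E2.] If $e:V\to\{-1,1\}$ has mean $\bar e$, the average of $e(v)\prod_{l}e(\pi_{i,l}(v))$ over $i\in[d]$ and $v\in V$ is within $\gamma_0/4$ of $\bar e^{\,D+1}$.
\item[E3.] If $|U|\ge\gamma N/|I|$, then $|\bigcup_l\nu_l(U)|\ge(1-\eta/8)N$.
\end{itemize}
\end{lemma}

Let $c_0=c_1=c_2=c_3=0\in\FF^V$. Choose $c_4,\dots,c_T\in\FF^V$ and $\beta\in\FF$ independently and uniformly. Let $c_{T+1}$ be the vector all of whose entries are $\beta$, and put $b=(-1)^\beta$. Set $\iota(+)=1$, $\iota(-)=-1$, and $\iota(i)=0$ for $i\in[d]$. For $t\in[T]$, $i\in I$, and $v\in V$, define the \emph{clue}
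\[
\phi_t(i,v)=c_{t+\iota(i)}(v)+\sum_{l\in[D]}c_t(\pi_{i,l}(v)).
\]
Given $c_t$, the clues of types $+$ and $-$ yield $c_{t+1}$ and $c_{t-1}$. The other clues can be used to check and repair a candidate for $c_t$. So the clues lead, in local steps, from a known vector to the coin. But no sparse combination of them gives the coin. Call $\lambda=(\lambda_t)_{t\in[T]}$, with $\lambda_t\in\FF^{I\times V}$, \emph{heavy} if some $\lambda_t$ has more than $\gamma N$ nonzero entries.

\begin{lemma}\label{lem:heavy}
For large $T$, if $\langle\lambda,\phi\rangle=\beta$ for all values of $c_4,\dots,c_T,\beta$, then $\lambda$ is heavy.
\end{lemma}

\subsection{Wires and masks}

Lemma~\ref{lem:heavy} protects the coin from someone who sees a small fraction of the clues. To protect it from someone who sees almost the whole game, we mask the clues. The key to the masks is the way in which a collection of long wires is connected. Almost all the players will sit on these wires.

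Put $K=2Q|I|$ and $M=KN$, and let $L$ be a positive even integer, to be chosen last. Choose independent uniform permutations $\mu_{\kappa,\ell}$ of $V$ for $\kappa\in[K]$ and $\ell\in[L]$, and let
\[
\Pi_\kappa=\mu_{\kappa,1}\circ\dots\circ\mu_{\kappa,L}.
\]
There are $M$ \emph{wires} $(\kappa,u)\in[K]\times V$, grouped into $K$ \emph{banks}. Wire $(\kappa,u)$ leads from site $\Pi_\kappa(u)$, through $L$ layers, to site $u$.

At time $t$, a wire in bank $\kappa$ carries column $e_\kappa(t)$ of the site where it starts. Here $e_\kappa(t)$ is the largest $t'\in[t]$ with $t'\equiv\kappa\pmod Q$, or $1$ if there is none. A wire cannot be read while it is changing from one column to the next, which is why the banks change in turn. Bank $\kappa$ is \emph{steady} at $t$ if no integer in $[t-4,t+4]$ is congruent to $\kappa$ modulo $Q$. At any time, the fraction of banks that are not steady is at most $9/Q\le\eta/8$.

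For $t\in[T]$, $i\in I$, $v\in V$, $\kappa\in[K]$, and $l\in[m]$, let $g_t(i,v,\kappa,l)$ be uniform in $\FF^k$ if $\kappa$ is steady at $t$, and zero otherwise. All random choices are independent. The \emph{masked clues} are
\begin{equation}\label{eq:mask}
y_t(i,v)=\phi_t(i,v)+\sum_{\kappa,l}\bigl\langle g_t(i,v,\kappa,l),\ \Pi_\kappa(\nu_l(v))[e_\kappa(t)]\bigr\rangle .
\end{equation}
For $\ell\in[L]$ and $Z\subseteq[K]\times V$, let $Y_{\ell,Z}$ consist of $g$, $y$, and all the values $\mu_{\kappa,\ell'}(v)$ other than those with $\ell'=\ell$ and $(\kappa,v)\in Z$.

\begin{lemma}\label{lem:secret}
For large $T$, if $|Z|\ge\eta M/2$, then $\E\bigl|\E[b\mid Y_{\ell,Z}]\bigr|\le4^{-M}$.
\end{lemma}

The bound is small enough to be summed over all $Z$. That is how we handle an observer who chooses what to overlook.

\section{Recovering the coin in equilibrium}\label{sec:recover}

We now construct a continuous map all of whose approximate fixed points reveal $b$, and then turn the map into a game.

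\subsection{Programs}

A \emph{register} is a function $f:V\to[-1,1]$. Its norm $\|f\|$ is the average of $|f|$, and the norm of a tuple of registers is the sum of their norms. A number is stored as a constant register. Quantities in a larger fixed interval are stored after rescaling. We write $\clip$ for truncation to $[-1,1]$.

A \emph{program} is a list of constantly many instructions. Each produces a new register from the inputs and earlier registers, in one of four ways.
\begin{itemize}
\item[P1.] Apply a Lipschitz function, from a finite set independent of $T$, site by site; or load a given register with values in $\{-1,0,1\}$.
\item[P2.] Form $f\circ\rho$, where $\rho:V\to V$ is a given map that is at most three-to-one.
\item[P3.] Average $f$ over all sites, or over all sites with the same first row.
\item[P4.] \emph{Transmit}: given $f$ and $f'$ with values in $[-1/2,1/2]$, form $f\circ\Pi_\kappa$.
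\end{itemize}
The given registers and maps may depend on $g$ and $y$, but on no other random choice. Each bank may be used for only one transmission. The second argument $f'$ does not affect the result; it will travel along the wires in the opposite direction. The function computed by a program has Lipschitz constant bounded independently of $T$ and of the random choices.

We represent time $t$ by the register $\chi_t(v)=(-1)^{v_1(t)}$, where $v_1(t)$ is entry $t$ of the first row. Distinct registers $\chi_t$ are orthogonal and at distance $1$.

\begin{lemma}\label{lem:clock}
The following programs exist, and make no transmissions.
\begin{itemize}
\item[(a)] Given registers $h_1,\dots,h_T$ with values in a fixed finite set, and depending only on $g$ and $y$, a \emph{lookup} that returns exactly $h_t$ on every input $f$ with $\|f-\chi_t\|\le1/4$.
\item[(b)] A program returning a number $\tau_0(f)\ge0$ such that $\tau_0(\chi_t)=0$ for all $t$, and $\min_t\|f-\chi_t\|\le\tau_0(f)$ whenever $\tau_0(f)\le1/16$.
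\end{itemize}
\end{lemma}

\subsection{A path to the coin}

A \emph{word} is a pair of registers, its \emph{clock} and its \emph{data}. The correct word for time $t$ is $w_t=(\chi_t,(-1)^{c_t})$. A \emph{state} $x=(z,x_0,x_1,x_2,x_3)$ consists of a pair $z$ of registers and four words. Let $x^\circ$ be $x$ with the four data registers omitted.

Put $\amp(s)=\min\{1,\max\{0,2-|s|\}\}$. For real $t\in[2,T-1]$, let $p(t)$ be the state with
\[
z=\bigl(\cos(\pi t/2),\ \sin(\pi t/2)\bigr),\qquad
x_r=\sum_{j\in[T],\ j\equiv r\ (\mathrm{mod}\ 4)}\amp(t-j)\,w_j .
\]
Each sum has at most one nonzero term. Set $p(t)=p(2)$ for $t<2$ and $p(t)=p(T-1)$ for $t>T-1$. We call the set of these states the \emph{path}, and write $\dist(x)$ for the distance from $x$ to it. The start $p(2)$ involves no random choice, while the end $p(T-1)$ contains $w_T$.

Fix an injection $\enc:\FF^k\to[-1,1]$. A tuple $o=(o_\kappa)_{\kappa\in[K]}$ of registers \emph{serves} $j\in[T]$ if
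\[
o_\kappa(u)=\enc\bigl(\Pi_\kappa(u)[e_\kappa(t)]\bigr)
\]
for all $u\in V$, all $t\in[T]$ with $|t-j|\le3$, and all $\kappa$ steady at $t$. Let $\delta_0=\gamma_0/2$ and $\theta_0=\delta_0/(2D+8)$.

\begin{lemma}\label{lem:words}
There are programs $P$, $B$, $C$, and $\tau$, making no transmissions, such that the following hold for large $T$ whenever $o$ serves $j$.
\begin{itemize}
\item[(a)] $P(w_j,s,o)=p(j+s)$ for $s\in[-2,2]$. If $j=T$, then $B(w_T,o)=b$.
\item[(b)] If $\|w-w_j\|\le\delta_0$, then $\|C(w,o)-w_j\|\le\frac12\|w-w_j\|$.
\item[(c)] $\tau(w_j,o)=0$. If the clock of $w$ is within $\theta_0$ of $\chi_j$ and $\tau(w,o)\le\theta_0$, then $\|w-w_j\|\le2\tau(w,o)$.
\end{itemize}
Moreover, for arbitrary $o$, $B$ and $\tau$ return numbers, $\tau\ge0$, and $P(w,s,o)^\circ=p(j+s)^\circ$ whenever the clock of $w$ is within $1/4$ of $\chi_j$.
\end{lemma}

The pair $z$ indicates which words of a state are in use. Let $\bar z\in[-1,1]^2$ be its mean. When $|\bar z|\ge1/2$, the \emph{phase} of $x$ is $(2/\pi)\arg\bar z\in\mathbb R/4\mathbb Z$. For $r=0,\dots,3$, choose Lipschitz functions $\omega_r\ge0$ and $s_r\in[-1,1]$ of $\bar z$, with $\sum_r\omega_r=1$, as follows. If the phase is $r+s$ with $|s|\le1$, then $s_r=s$ and $\omega_r=1-|s|$. At all other phases, $\omega_r=0$. The remaining values are given by any Lipschitz extension.

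Let $E_\kappa$ be the lookup for the registers $h_t(v)=\enc(v[e_\kappa(t)])$, applied to the clock of a word. Define
\[
f_\kappa(x)=\sum_r\omega_rE_\kappa(x_r),\qquad o_\kappa(x)=f_\kappa(x)\circ\Pi_\kappa .
\]
This is the only use we make of the wires. Writing $o=o(x)$, define
\[
\Delta(x)=\sum_r\omega_r\Bigl(\tau_0(\mbox{clock of }x_r)+\tau(x_r,o)+\|x-P(x_r,s_r,o)\|\Bigr).
\]

\begin{lemma}\label{lem:alarm}
There is a constant $\Lambda\ge1$ such that $\Delta(x)\le\Lambda\,\dist(x)$ for all $x$, and $\dist(x)\le\Lambda\Delta(x)$ whenever $\Delta(x)\le\theta_0/4$.
\end{lemma}

Enlarge $\Lambda$ so that it also bounds the Lipschitz constants of $P$ and of $x\mapsto B(x_{T\bmod4},o(x))$. Choose a constant $\theta>0$ such that
\[
3\theta\le\theta_0/4\quad\mbox{and}\quad\delta:=3\Lambda\theta\le\min\{1/100,\ \delta_0/3\},
\]
and put $\xi=\theta/(3\Lambda)$. Let $C^*$ apply $C(\cdot,o)$ a constant number of times, enough to reduce an error of $\delta_0$ to $\xi/\Lambda$ under Lemma~\ref{lem:words}(b).

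Let $\dir$ equal $1$ when $\Delta\le\theta$ and $-1$ when $\Delta\ge2\theta$. Let $\reset$ equal $0$ when $\Delta\le2\theta$ and $1$ when $\Delta\ge3\theta$. Both are linear in $\Delta$ in between. Define
\[
F(x)=(1-\reset)\sum_r\omega_r\,P\bigl(C^*(x_r,o),\ s_r+\dir,\ o\bigr)+\reset\cdot p(2).
\]
Thus a state on the path moves forward, a state a little way off it moves backward, and a state far from it returns to the start. This arrangement is adapted from Hirsch, Papadimitriou, and Vavasis \cite{HPV}.

\begin{lemma}\label{lem:fixed}
If $\|F(x)-x\|\le\xi$, then $\|x-p(T-1)\|\le2\xi$.
\end{lemma}

\subsection{The game}

We want the players on the wires to reveal $b$ as well as to carry columns. So we add to the state a register $q$, with mean $\zeta$, and define
\[
\widehat F(x,q)=\bigl(F(x),\ B(x_{T\bmod4},o(x))\bigr).
\]
The program for $\widehat F$ computes $o(x)$ once. For bank $\kappa$ it transmits with the arguments
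\begin{equation}\label{eq:args}
f=0.4\,\zeta+0.1\,f_\kappa(x),\qquad f'=0.4\,\zeta,
\end{equation}
and recovers $o_\kappa(x)$ as $\clip(10(f\circ\Pi_\kappa-f'))$.

The game has \emph{wire players} $(\kappa,\ell,v)\in[K]\times[L]\times V$. The predecessor of $(\kappa,\ell,v)$ is $(\kappa,\ell-1,\mu_{\kappa,\ell}(v))$, where $(\kappa,0,v)$ denotes a player holding the first argument $f(v)$ of bank $\kappa$. The successor of $(\kappa,L,v)$ is a player holding $f'(v)$. Before rescaling to $[0,1]$, the payoff of a wire player is
\[
(\mbox{her move})\times(\mbox{her successor's move}-\mbox{her predecessor's move}).
\]
The other instructions are carried out by \emph{core players}.

\begin{lemma}\label{lem:game}
There is a constant $C_0$, independent of $L$, such that for large $T$ the wire players and $C_0N$ core players can be made into a network game $\Gamma$ with the following properties.
\begin{itemize}
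\item[(a)] If $A$ contains no player $(\kappa,\ell,v)$ with $(\kappa,v)\in Z$, then $\Gamma|A$ is determined by $Y_{\ell,Z}$.
\item[(b)] There is an $\epsilon_L>0$, depending only on $\eta$ and $L$, such that in every profile with total regret at most $\epsilon_LN$, at least a $1-\eta/2$ fraction of the wire players have $b\sigma_i\ge1/5$.
\end{itemize}
\end{lemma}

Theorem~\ref{thm:main} follows by taking the wires so long that the core is a small part of the game.

\section{Related Work}\label{sec:related}

Our question comes from the concluding section of Halpern and R\^ego \cite{HR}. They prove that equilibria of the subjective games always exist. We show that, under U1 and U2, no way of choosing the subjective games and their equilibria guarantees accurate equilibrium play in the true game unless awareness is nearly complete. Aumann and Brandenburger \cite{AB} give sufficient epistemic conditions for Nash equilibrium. A necessary condition has to concern behavior across games, as ours does, since in any one game players could hit on an equilibrium by accident.

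The closest technical work differs from ours in the following ways.
\begin{itemize}
\item Hart and Mansour \cite{HM}, Babichenko \cite{Bab}, Rubinstein \cite{Rub}, and Babichenko and Rubinstein \cite{BR} prove exponential lower bounds on communication or payoff queries in $n$-player games. The last two papers allow a constant fraction of the players to err. In these games a single payoff table is exponentially large. Ours have at most $16$ entries.
\item Babichenko, Papadimitriou, and Rubinstein \cite{BPR} conjectured a PCP theorem for PPAD, which would make such weak equilibria computationally hard at bounded degree. OpenAI \cite{OAI} has announced a proof. That statement concerns running time when the whole game is given, and does not constrain a player with unlimited computing power. We do not use it.
\item Hirvonen, Schmid, Chatterjee, and Schmid \cite{HSCS} derive lower bounds on the number of rounds needed to reach exact pure equilibria on networks. Hutchcroft, Rospuskova, and Tamuz \cite{HRT} study the efficiency of local coordination. Neuman and Tuschmann \cite{NT} obtain approximate equilibria from local information in a class of stochastic games with a unique equilibrium. These papers measure information by distance in the network. We count players, and let an observer reach players at any distance, as in local computation algorithms \cite{RTVX}.
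\end{itemize}

Several of our tools are borrowed. Sparse linear systems were used for linear query lower bounds by Bogdanov, Obata, and Trevisan \cite{BOT} and by Ben-Sasson, Harsha, and Raskhodnikova \cite{BHR}. The clock is the long code \cite{BGS}, with linearity testing and self-correction as in \cite{BLR,BCHKS}. The data are repaired as in expander decoding \cite{SS}. The path comes from \cite{HPV}, and the idea of making it robust with codes from \cite{Rub}. The gates in the core are of the kind used by Daskalakis, Goldberg, and Papadimitriou \cite{DGP}. The proof of Lemma~\ref{lem:secret} is a variant of leftover hashing \cite{ILL}, and the masks play the role of an all-or-nothing transform \cite{CDHKS}. What we add is a way of storing logarithmically many stages of a computation in the links of a network of linear size. Each stage can be read despite a constant fraction of errors, and yet the outcome is hidden from anyone who misses a somewhat larger fraction of the network.

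\section{Conclusion}\label{sec:conc}

Local interaction does not make local awareness sufficient. Even with two moves, three neighbors, and a fixed tolerance for error, Nash equilibrium can require almost every player to be aware of almost the whole game. In such games, a theory of unaware players must predict something other than Nash equilibrium of the true game. Several questions remain.
\begin{itemize}
\item Our games keep their secret in the network. How much awareness is needed if the network is commonly known and only payoffs can be overlooked?
\item Proposition~\ref{pro:limits}(a) shows that $\epsilon$ cannot be much larger than $\eta$. Our proof gives a far smaller value. Is the true relationship polynomial?
\item The games are artificial. Does anything similar happen in exchange economies or other natural classes of games on networks?
\end{itemize}

\begin{thebibliography}{99}\small
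\bibitem{AB} R. Aumann and A. Brandenburger. Epistemic conditions for Nash equilibrium. \emph{Econometrica} 63, 1995.
\bibitem{Bab} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM} 63, 2016.
\bibitem{BPR} Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? PCP for PPAD and the inapproximability of Nash. arXiv:1504.02411, 2015.
\bibitem{BR} Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. arXiv:1608.06580, 2016.
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{BGS} M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{BHR} E. Ben-Sasson, P. Harsha, and S. Raskhodnikova. Some 3CNF properties are hard to test. \emph{SIAM J. Comput.} 35, 2005.
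\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem{BOT} A. Bogdanov, K. Obata, and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In \emph{Proc. FOCS}, 2002.
\bibitem{CDHKS} R. Canetti, Y. Dodis, S. Halevi, E. Kushilevitz, and A. Sahai. Exposure-resilient functions and all-or-nothing transforms. In \emph{Proc. EUROCRYPT}, 2000.
\bibitem{DGP} C. Daskalakis, P. Goldberg, and C. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{FS} Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.} 29, 1999.
\bibitem{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{HR} J. Y. Halpern and L. C. R\^ego. Extensive games with possibly unaware players. arXiv:0704.2014, 2007.
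\bibitem{HM} S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games Econ. Behav.} 69, 2010.
\bibitem{HMC} S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68, 2000.
\bibitem{HPV} M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
\bibitem{HSCS} J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid. Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory. arXiv:2102.13457, 2021.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.
\bibitem{ILL} R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In \emph{Proc. STOC}, 1989.
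\bibitem{KLS} M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In \emph{Proc. UAI}, 2001.
\bibitem{NT} E. Neuman and S. Tuschmann. Stochastic games on large sparse graphs. arXiv:2602.15557, 2026.
\bibitem{OAI} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.
\bibitem{RTVX} R. Rubinfeld, G. Tamir, S. Vardi, and N. Xie. Fast local computation algorithms. In \emph{Proc. ICS}, 2011.
\bibitem{Rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{Proc. FOCS}, 2016.
\bibitem{SS} M. Sipser and D. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\end{thebibliography}

\appendix
\section{Proofs}

We use the existence of expanders in the following form (see, for example, \cite{Fri}). For every $\alpha>0$ there is an $m$ such that every sufficiently large finite set has permutations $\rho_1,\dots,\rho_m$ with
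\begin{equation}\label{eq:exp}
\Bigl\|\frac1m\sum_lf\circ\rho_l-\E f\Bigr\|_2\le\alpha\|f\|_2
\end{equation}
for all real functions $f$. The mean and the norms are taken with respect to the uniform distribution.

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Consider $a$ independent uniform permutations and a set $U$ of size $s\le N/2$. Expose the $as$ images of its elements one at a time. Each repeats an earlier one with conditional probability at most $2as/N$. So the probability that some set of size $s$ has at least $2s$ repetitions is at most
\[
\binom Ns2^{as}(2as/N)^{2s}\le(C_as/N)^s,\qquad C_a=4ea^22^a .
\]
The sum of these bounds over $1\le s\le N/(2C_a)$ tends to $0$, since term $s$ is at most $2^{-s}$ and tends to $0$. Take $\gamma_0=1/(2C_{40D})$, then $d=\lceil512D/\gamma_0^2\rceil$, and then $\gamma=1/(2C_{|I|D})$. Independent uniform $\pi_{i,l}$ satisfy E1 with probability tending to $1$.

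For a fixed sign pattern, the average in E2 has expectation $\bar e^{\,D+1}$. Swapping two values of one permutation changes the sum of the $dN$ terms by at most $4$. Expose the $dDN$ values one at a time. By Azuma's inequality, the bound in E2 fails with probability at most $2\exp(-\gamma_0^2dN/(512D))\le2\exp(-N)$. A union bound over the $2^N$ patterns shows that E2 also holds with probability tending to $1$.

For E3, use (\ref{eq:exp}) with $\alpha^2=\eta\gamma/(8|I|)$, and let $\nu_l=\rho_l^{-1}$. Let $f$ be the indicator of a set $U$ of density $u\ge\gamma/|I|$. The average of the $f\circ\rho_l$ vanishes outside $\bigcup_l\nu_l(U)$. Hence the complement of this union has density at most $\alpha^2/u\le\eta/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Let $r_t$ be the number of nonzero entries of $\lambda_t$, put $r_{T+1}=0$, and suppose that $r_t\le\gamma N$ for all $t$. Since $\beta$ occurs only in clues of time $T$, we have $r_T\ge1$.

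Fix $t$ with $4\le t\le T$. List the $Dr_t$ sites $\pi_{i,l}(v)$ with $\lambda_t(i,v)=1$. Passing to a sublist cannot increase the number of repetitions, so by E1 this list has at most $2r_t$ of them. Hence at least $(D-4)r_t$ sites $u$ occur in it exactly once. For each of these, the variable $c_t(u)$ must cancel in $\langle\lambda,\phi\rangle$. It must therefore be the first summand of a selected clue of time $t-1$, $t$, or $t+1$. This gives
\[
(D-4)r_t\le r_{t-1}+r_t+r_{t+1}.
\]
If $r_{t+1}\le r_t$, it follows that $r_{t-1}\ge(D-6)r_t\ge r_t$. By downward induction, $r_3\ge2^{(k+1)(T-3)}$. This exceeds $N$ for large $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secret}]
Condition throughout on the values of $\mu$ included in $Y_{\ell,Z}$. They determine the set $Z'$ of wires that pass through $Z$ in layer $\ell$, and the starting site of every other wire. Let
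\[
\psi=(\Pi_\kappa(u))_{(\kappa,u)\in Z'}\in X:=V^{Z'} .
\]
If bank $\kappa$ has $m_\kappa$ wires in $Z'$, they are matched uniformly with a known set of $m_\kappa$ starting sites, independently for different banks. Regard $X$ as a vector space over $\FF$. For $s\in X$, put $a(s)=\E(-1)^{\langle s,\psi\rangle}$. This does not depend on $g$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_{s\in X}a(s)^2=\prod_\kappa\frac{N^{m_\kappa}}{m_\kappa!}\le\exp(M).
\end{equation}
By (\ref{eq:mask}), given $g$, observing $y$ is equivalent to observing $\phi+H\psi$, where $H$ is a linear map determined by $g$. Let $H^*$ be its transpose, and let $S=\{H^*\lambda:\lambda\mbox{ is heavy}\}$.

We claim that, for each $s\in X$,
\begin{equation}\label{eq:hash}
\Pr\nolimits_g[s\in S]\le T\,2^{-7M}.
\end{equation}
Fix $t$. For a wire $(\kappa,u)\in Z'$, column $e_\kappa(t)$ of the corresponding component of $H^*\lambda$ is
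\begin{equation}\label{eq:column}
\sum_{t':\,e_\kappa(t')=e_\kappa(t)}\ \ \sum_{i,v,l:\ \nu_l(v)=u}\lambda_{t'}(i,v)\,g_{t'}(i,v,\kappa,l).
\end{equation}
These columns involve only the $\lambda_{t'}$ with $|t'-t|<Q$, for which there are at most $2^{2Q|I|N}=2^M$ possibilities. Fix one in which $\lambda_t$ has more than $\gamma N$ nonzero entries. These entries involve a set $U$ of at least $\gamma N/|I|$ sites. By E3, the number of wires $(\kappa,u)\in Z'$ with $u\in\bigcup_l\nu_l(U)$ and $\kappa$ steady at $t$ is at least
\[
\eta M/2-\eta M/8-\eta M/8=\eta M/4 .
\]
For each such wire, (\ref{eq:column}) is uniform in $\FF^k$. Different wires involve disjoint sets of the variables $g$, so these columns are independent. They all agree with $s$ with probability at most $2^{-k\eta M/4}\le2^{-8M}$. Summing over the $2^M$ possibilities and over $t$ proves (\ref{eq:hash}).

Now fix $g$. Let $\Phi$ be the subspace of values of $\phi$ with $\beta=0$, and let $\phi^1$ be a value with $\beta=1$. Given $\beta$, the vector $\phi$ is uniform on $\Phi+\beta\phi^1$ and independent of $\psi$. Let $P_\beta$ be the law of $\phi+H\psi$ given $\beta$. Both laws are supported on the subspace $W$ spanned by $\Phi$, $\phi^1$, and the image of $H$.

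Consider the character of $W$ defined by a vector $\lambda$. Its expectations under $P_0$ and $P_1$ are equal unless $\lambda$ is orthogonal to $\Phi$ and $\langle\lambda,\phi^1\rangle=1$. In that case they differ by $2a(H^*\lambda)$, and $\lambda$ is heavy by Lemma~\ref{lem:heavy}. Two distinct characters of this kind agree on $\Phi$ and on $\phi^1$. They must therefore differ on the image of $H$, and so give different vectors $H^*\lambda$. By the Cauchy--Schwarz inequality and Parseval's identity on $W$,
\[
\E\Bigl[\bigl|\E[b\mid g,y]\bigr|\ \Big|\ g\Bigr]=\frac12\sum_{w\in W}|P_0(w)-P_1(w)|\le\Bigl(\sum_{s\in S}a(s)^2\Bigr)^{1/2}.
\]
By Jensen's inequality, (\ref{eq:parseval}), and (\ref{eq:hash}), the expectation over $g$ is at most $(T2^{-7M}\exp(M))^{1/2}\le4^{-M}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
For $a\in\FF^T$, let $\bar f(a)$ be the average of $f$ over the sites with first row $a$. The register $\bar f(v_1)$ is given by P3. The registers $\bar f(v_2)$, $\bar f(v_1+v_2)$, and $\bar f(v_1+v_2v_3)$, where the product is entrywise, are obtained by composing it with permutations of $V$.

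For (a), suppose that $\|f-\chi_t\|\le1/4$. For each fixed $v_1$, both $v_2$ and $v_1+v_2$ are uniform. So the average of $\bar f(v_2)\bar f(v_1+v_2)$ given $v_1$ is within $1/2$ of $\chi_t(v)$. Doubling and clipping gives $\chi_t$ exactly.

Suppose first that the $h_t$ take values $\pm1$. For each site $v$, choose a site $a_v$ with $\chi_t(a_v)=h_t(v)$ for all $t$. Choose the values $\rho(v)$ one at a time so that $\rho$ and $\rho'(v)=\rho(v)+a_v$ are both at most three-to-one. This is possible because each requirement excludes at most $N/3$ values at each step. Then $h_t=(\chi_t\circ\rho)(\chi_t\circ\rho')$ for all $t$. For a general finite set of values, look up the bits of a binary encoding and apply a Lipschitz decoding function.

For (b), let
\[
\tau_0(f)=\bigl|1-\E\,\bar f(v_1)\bar f(v_2)\bar f(v_1+v_2)\bigr|+\bigl|\tfrac12-\E\,\bar f(v_1)\bar f(v_1+v_2v_3)\bigr|.
\]
For $J\subseteq[T]$, put $\chi_J=\prod_{t\in J}\chi_t$. At $f=\chi_J$, the two expectations are $1$ and $2^{-|J|}$. In particular, $\tau_0(\chi_t)=0$. In general, the first expectation is $\sum_J(\E f\chi_J)^3$, and $\sum_J(\E f\chi_J)^2\le1$. So if $\tau_0(f)\le1/16$, some $J$ has $\|f-\chi_J\|=1-\E f\chi_J\le\tau_0(f)$. The second expectation is then within $2\tau_0(f)$ of $2^{-|J|}$. Thus $|2^{-|J|}-1/2|\le3/16$, which forces $|J|=1$.
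\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Let $w=(f,a)$ be a word. Suppose that $o$ serves $j$, and that $\|f-\chi_t\|\le1/4$ for some $t$ with $|t-j|\le3$. We can look up $y_t$ and $g_t$. For each $h\in\FF^k$, choose a Lipschitz function that sends $\enc(h')$ to $(-1)^{\langle h,h'\rangle}$ for all $h'$, taking the constant function $1$ when $h=0$. Apply the function selected by $g_t(i,v,\kappa,l)$ to $o_\kappa(\nu_l(v))$. By (\ref{eq:mask}), the product of these values over $\kappa$ and $l$, times $(-1)^{y_t(i,v)}$, is $(-1)^{\phi_t(i,v)}$. Banks that are not steady contribute the factor $1$, whatever they carry. We thus have programs $R_i$ with
\[
R_i(w,o)(v)=(-1)^{\phi_t(i,v)}\prod_la(\pi_{i,l}(v)),\qquad\mbox{and so}\qquad R_i(w_t,o)=(-1)^{c_{t+\iota(i)}}.
\]

(a) Let $B$ be the mean of $R_+$. The state $p(j+s)$ involves only words $w_{j+i}$ with $|i|\le3$ and $j+i\in[T]$. The program $P$ obtains their clocks by lookup, and their data by iterating $R_+$ and $R_-$. The coefficients with which they enter $p(j+s)$, and the pair $z$, are Lipschitz functions of $s$ determined by
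\[
(j\bmod4,\ \min\{j,5\},\ \min\{T-j,5\}).
\]
This triple can also be looked up. Indices outside $[T]$ get coefficient $0$. Everything but the data comes from $s$ and from lookups, which gives the last assertion about $P$.

(b) The clock of $C(w,o)$ is the lookup of $\chi_j$. Let $a'=\clip(2a)$, and let the data of $C(w,o)$ be $\clip\bigl(\frac2{40}\sum_{i\in[40]}R_i((f,a'),o)\bigr)$. Let $G$ be the set of sites where $a'\ne(-1)^{c_j}$. Then $|G|\le2\|w-w_j\|N\le\gamma_0N$.

The output is exactly right at $v$ if at most $10$ of its $40$ terms involve a site of $G$. Let $G'$ be the set of the remaining sites. If $U\subseteq G'$ and $|U|\le\gamma_0N$, at least $11|U|$ entries of the list in E1 lie in $G$, so $9|U|\le|G|$. It follows that $|G'|\le|G|/9$, since otherwise we could take $|U|=\lfloor|G|/9\rfloor+1\le\gamma_0N$. The error of the output is at most $2|G'|/N\le\frac49\|w-w_j\|$.

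(c) Let $\tau=\tau_1+\|w-C(w,o)\|$, where $\tau_1$ is $1$ minus the average of $a(v)R_i(w,o)(v)$ over $i\in[d]$ and $v\in V$. Then $\tau\ge0$ and $\tau(w_j,o)=0$. Under the hypotheses of (c), put $e=(-1)^{c_j}a$. Then $1-\tau_1$ is the average of $e(v)\prod_le(\pi_{i,l}(v))$. In particular, $\|e\|\ge1-\tau_1$, so $e$ is within $\tau_1$ of a sign pattern $e'$. Replacing $e$ by $e'$ changes the average by at most $(D+1)\tau_1$. By E2,
\[
(\E e')^{D+1}\ge1-(D+2)\tau_1-\delta_0/2>0 .
\]
As $D+1$ is odd, $\E e'$ satisfies the same lower bound. Hence
\[
\|w-w_j\|\le\theta_0+(D+3)\theta_0+\delta_0/2=\delta_0 .
\]
Now (b) gives $\|w-w_j\|\le2\|w-C(w,o)\|\le2\tau(w,o)$.
\end{proof}

The next two proofs use the following observation.

\begin{lemma}\label{lem:near}
Suppose that $\|x^\circ-p(t)^\circ\|\le\alpha\le1/100$, where $t\in[2,T-1]$. Then the phase of $x$ has a representative $t'\in\mathbb R$ with $|t'-t|\le\alpha$. For each $r$ with $\omega_r>0$, the number $j_r=t'-s_r$ belongs to $[T]$, the clock of $x_r$ is within $2\alpha$ of $\chi_{j_r}$, and $o(x)$ serves $j_r$. If also $\|x-p(t)\|\le\alpha$, then $\|x_r-w_{j_r}\|\le3\alpha$.
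\end{lemma}

\begin{proof}
The vector $\bar z$ is within $\alpha$ of the unit vector at angle $\pi t/2$. The angles thus differ by at most $\arcsin\alpha\le\pi\alpha/2$, which gives $t'$. If $\omega_r>0$, then $j_r$ is an integer congruent to $r$ modulo $4$, and $|j_r-t'|<1$. Hence $j_r\in[T]$ and $\amp(t-j_r)\ge1-\alpha$. Both distance bounds follow.

The lookups $E_\kappa(x_r)$ with $\omega_r>0$ are therefore exact. The corresponding integers $j_r$ differ by at most $1$. So a time $t''$ within $3$ of one of them is within $4$ of all of them, and if $\kappa$ is steady at $t''$, then $e_\kappa(j_r)=e_\kappa(t'')$ for all of them. Since $\sum_r\omega_r=1$, we get $f_\kappa(x)(v)=\enc(v[e_\kappa(t'')])$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
Lemma~\ref{lem:near} with $\alpha=0$, together with Lemmas~\ref{lem:clock} and~\ref{lem:words}, shows that $\Delta$ vanishes on the path. Since $\Delta$ is Lipschitz, the first inequality follows.

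For the second, let $\alpha=4\Delta(x)\le\theta_0$, and note that $\theta_0\le1/100$. Choose $r$ with $\omega_r\ge1/4$. Each of the three terms multiplied by $\omega_r$ in $\Delta$ is at most $\alpha$. By Lemma~\ref{lem:clock}(b), the clock of $x_r$ is within $\alpha$ of some $\chi_j$. By the last assertion of Lemma~\ref{lem:words}, $\|x^\circ-p(j+s_r)^\circ\|\le\alpha$. So Lemma~\ref{lem:near} applies. Since $\|\chi_j-\chi_{j_r}\|\le3\alpha<1$, we have $j_r=j$, and $o(x)$ serves $j$. Lemma~\ref{lem:words}(c) gives $\|x_r-w_j\|\le2\alpha$. Finally,
\[
\|x-p(j+s_r)\|\le\alpha+\|P(x_r,s_r,o)-P(w_j,s_r,o)\|,
\]
which is at most a constant times $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
By Lemma~\ref{lem:alarm} and the choice of $\xi$,
\begin{equation}\label{eq:quiet}
\dist(x)\le2\xi\quad\mbox{implies}\quad\Delta(x)<\theta .
\end{equation}
If $\Delta(x)\ge3\theta$, then $F(x)=p(2)$, which contradicts (\ref{eq:quiet}). So $\Delta(x)<3\theta$, and $\|x-p(t)\|\le\delta$ for some $t\in[2,T-1]$. Take $t'$ from Lemma~\ref{lem:near}. Each word $x_r$ with $\omega_r>0$ is within $3\delta\le\delta_0$ of $w_{j_r}$. By Lemma~\ref{lem:words} and the choice of $C^*$, the corresponding value of $P$ in the definition of $F$ is within $\xi$ of $p(t'+\dir)$. Hence
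\begin{equation}\label{eq:step}
\bigl\|x-(1-\reset)\,p(t'+\dir)-\reset\cdot p(2)\bigr\|\le2\xi .
\end{equation}

Suppose that $\reset>0$. Then $\Delta(x)>2\theta$ and $\dir=-1$. If $t'\le3$, then $p(t'-1)=p(2)$, and (\ref{eq:step}) contradicts (\ref{eq:quiet}). If $t'>3$, let $j$ be the integer in $[t'+1/2,\ t'+3/2)$, so that $4\le j\le T$. Let $h(x)$ be the mean of $\chi_j$ times the clock of $x_{j\bmod4}$. The function $h$ is linear and $1$-Lipschitz, and $h(p(u))=\amp(u-j)$ for $u\in[2,T-1]$. In particular, $h(p(2))=0$. From $\|x-p(t)\|\le\delta$ and (\ref{eq:step}) we get
\[
\amp(t'-j)-2\delta\le h(x)\le\amp(t'-1-j)+2\xi .
\]
But $\amp(u)-\amp(u+1)\ge1/2$ for $u\in[1/2,3/2]$, and $2\delta+2\xi<1/2$. Taking $u=j-t'$ gives a contradiction.

So $\reset=0$. By (\ref{eq:step}) and (\ref{eq:quiet}), $\dir=1$, and thus $\|x-p(t'+1)\|\le2\xi$. If $t'+1\le T-1$, the $z$-component of $p(t'+1)$ is a unit vector perpendicular to $\bar z$, and this distance is at least $1$. Therefore $t'+1>T-1$, and $p(t'+1)=p(T-1)$.
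\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
\emph{Gates.} Let $h$ be a function of at most two variables that is affine in each. A gate for $h$ reads the moves of distinct input players, without affecting their payoffs. It has an output player, with move $X$, and a checker, with move $X'$. Before rescaling to $[0,1]$, their payoffs are $-XX'$ and $X'(X-h(\mbox{inputs}))$, respectively. Let $\bar h$ be the value of $h$ at the means of the inputs, and suppose that both players best respond. If $\E X>\bar h$, then $X'=1$, so $X=-1$. If $\E X<\bar h$, then $X'=-1$, so $X=1$. In all cases, $\E X=\clip(\bar h)$.

Using trees of copying gates, we arrange that every output player is read at most twice. Then no player has more than three neighbors. An acyclic circuit of gates can compute any clipped polynomial: form a small multiple of it by products and sums, and scale up in the last gate.

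\emph{Wires.} Let $a_1,\dots,a_L$ be the strategies along a wire, and let $a_0,a_{L+1}\in(-1,1)$ be the strategies of the players holding its arguments. We claim that if the wire players best respond, then $a_\ell=a_0$ for even $\ell$ and $a_\ell=a_{L+1}$ for odd $\ell$.

Suppose that $\ell$ is the first even index with $a_\ell\ne a_0$. Negating all moves preserves the wire players' payoffs, so assume that $a_\ell>a_0=a_{\ell-2}$. Then $a_{\ell-1}=1$. Since $a_\ell>-1$, the move $+1$ is a best response for player $\ell$, so $a_{\ell+1}\ge a_{\ell-1}=1$. If $\ell<L$, player $\ell+1$ is best responding, so $a_{\ell+2}\ge a_\ell>-1$. Continuing, we reach $a_{L+1}=1$, a contradiction. Thus all even players use $a_0$. They are then indifferent, which gives the claim for odd players.

\emph{The core.} Fix a small constant $\alpha>0$. Represent each entry of each register of the program for $\widehat F$ by a player. Implement P1 by a polynomial approximation with error at most $\alpha$, and P2 by copying gates. Implement P3 by averaging over permutations that satisfy (\ref{eq:exp}) within each set being averaged; this has error at most $\alpha$ in norm. For P4, attach copies of the arguments to the ends of the wires, and copy the result at site $v$ from $(\kappa,L,v)$. Finally, let the input registers copy the output registers. This takes at most $C_0N$ players, where $C_0$ depends on $\alpha$ and $\eta$ but not on $L$. Add isolated players to make the number exact.

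Each wire player lists her predecessor first and her successor second. The tables and lists are then determined by $g$ and $y$, except for the names at the ends of the links given by $\mu$. Every link that is not recorded in $Y_{\ell,Z}$ joins a layer-$\ell$ player in $Z$ to a player in layer $\ell-1$. The set of these layer-$(\ell-1)$ players is determined by $Y_{\ell,Z}$, and each of them who belongs to $A$ shows a blank in the corresponding position. This proves (a).

\emph{Errors.} For fixed $L$, there are finitely many kinds of gadget, by which we mean a wire or the circuit for one entry of one register. By compactness, there is a $\varrho>0$ with the following property. If all players in a gadget have regret at most $\varrho$, then its outputs are within $\alpha$ of the values computed above from the actual strategies of its inputs. For a wire whose inputs lie in $[-3/4,3/4]$, we obtain this for all its players. Let $\epsilon_L=\alpha\varrho$. If total regret is at most $\epsilon_LN$, then at most $\alpha N$ players have regret above $\varrho$.

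Let $(x,q)$ be the strategies of the players representing the input registers. By induction along the program, every represented register is within $O(\alpha)$ in norm of its value in the exact run on $(x,q)$. For P1--P3, this is because the instructions are Lipschitz, and a faulty gadget affects only constantly many entries of the register it feeds. For P4, the exact arguments lie in $[-1/2,1/2]$. So by Markov's inequality, all but an $O(\alpha)$ fraction of the wires have inputs in $[-3/4,3/4]$ and no player with regret above $\varrho$. The implied constants depend only on the program, and not on $\alpha$ or $L$. We conclude that $\|\widehat F(x,q)-(x,q)\|=O(\alpha)$, and that the strategy of a wire player differs on average by $O(\alpha)$ from an entry of one of the exact arguments (\ref{eq:args}).

Choose $\alpha$ so that the first error is at most $\xi$ and the second is at most $0.03\,\eta$. By Lemma~\ref{lem:fixed}, $\|x-p(T-1)\|\le2\xi$. At the state $p(T-1)$, the word in position $T\bmod4$ is $w_T$, and $o$ serves $T-1$. The formula for $R_+$ in the proof of Lemma~\ref{lem:words}, with $j=T-1$ and $t=T$, shows that $B$ returns $b$ there. Hence $|\zeta-b|\le\xi+2\Lambda\xi\le0.1$. Every entry of the arguments (\ref{eq:args}), multiplied by $b$, is therefore at least $0.26$. By Markov's inequality, the fraction of wire players with $b\sigma_i<0.2$ is at most $\eta/2$. This proves (b).
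\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $n$, take the largest $T$ with $(C_0+2K)N\le\eta n/4$, and then the largest even $L$ with $C_0N+LM\le n$. As $n\to\infty$, we have $T\to\infty$, while $n/N$ and $L$ stay bounded. Take the game of Lemma~\ref{lem:game}, and add isolated players to reach $n$. The wire players have fixed names, and at most $\eta n/4$ players are not wire players.

Choose $\epsilon$ so small that $\epsilon n\le\epsilon_LN$ for all large $n$. This is possible since only finitely many values of $L$ occur. By Lemma~\ref{lem:game}(b), in every $\epsilon$-equilibrium at least $(1-\eta/2)(1-\eta/4)n\ge(1-\eta)n$ players have $b\sigma_i\ge1/5$. This is (a).

For (b), suppose that $|A(\Gamma)|\le(1-\eta)n$. Then $A(\Gamma)$ omits at least $3\eta n/4$ wire players, so it omits at least $\eta M/2$ players of some layer. Say that $\Gamma$ \emph{selects} $(\ell,Z)$ if $|A(\Gamma)|\le(1-\eta)n$, $\ell$ is the first such layer, and $Z$ is the set omitted from it.

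Consider two outcomes of the random choices with the same value of $Y_{\ell,Z}$, and suppose that the game $\Gamma$ of the first selects $(\ell,Z)$. By Lemma~\ref{lem:game}(a), the two games have the same restriction to $A(\Gamma)$. By U1 and U2, the second also selects $(\ell,Z)$, and has the same value of $\sigma$. Thus $\sigma(\Gamma)\mathbf 1\{\Gamma\mbox{ selects }(\ell,Z)\}$ is a function of $Y_{\ell,Z}$, bounded in absolute value by $1$. By Lemma~\ref{lem:secret}, the expectation of its product with $b$ is at most $4^{-M}$ in absolute value. Summing over the at most $L2^M$ pairs $(\ell,Z)$ gives the bound $L2^{-M}$. After decreasing $\epsilon$ if necessary, this is at most $2^{-\epsilon n}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aware}]
Apply Theorem~\ref{thm:main} with $\eta/3$. Call player $i$ \emph{limited} if $|A_i|\le(1-\eta/3)n$. Let $\sigma_i'$ be $1$ if $\sigma_i\ge0$, and $-1$ otherwise. For each draw of nature, $(A_i,\sigma_i')$ is an observer. By part (b),
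\[
\Pr[\sigma_i'\ne b]\ge\tfrac12\Pr[i\mbox{ is limited}]-2^{-\epsilon n}.
\]
By part (a), the average of the left side over $i$ is at most $p+\eta/3$. So for large $n$ the expected fraction of limited players is at most $2p+\eta$. Every player with $|A_i|\le(1-\eta)n$ is limited.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:query}]
Apply Theorem~\ref{thm:main} with $\eta=1/20$. In every $\epsilon$-equilibrium, $\frac1n\sum_ib\sigma_i\ge0.95\cdot0.2-0.05>0.1$. So a successful estimate has sign $b$. Fix the algorithm's random choices, and let $A$ consist of the queried players and their neighbors. Then $|A|\le4n/5$, and $\Gamma|A$ determines the run. Hence $A$ and the sign of the estimate form an observer, and part (b) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:limits}]
For (a), let $A$ consist of the first $\lceil(1-\epsilon)n\rceil$ players. Each other player is aware only of herself, and plays $+1$. The members of $A$ are aware of $A$. They play a Nash equilibrium, chosen by a fixed rule, of the game obtained from $\Gamma|A$ by having every blank play $+1$. Only players outside $A$ can have positive regret.

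For (b), imagine that all players run multiplicative weights for $R$ rounds against their neighbors' mixed strategies. This process is deterministic, and each player's average regret against either fixed move is $O(R^{-1/2})$ \cite{FS}. Nature draws a round uniformly, and each player uses her strategy from that round. She can compute it if she is aware of the players within distance $R$, of whom there are at most $3\cdot2^R$. With two moves, the gain from replacing one recommended move by the other equals the gain from always playing the other. So it suffices to take $R=O(\epsilon^{-2})$.
\end{proof}

\end{document}
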